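\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Non-asymptotic Effective Bandwidth Bounds for Networks under Long Memory Poisson Session Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of effective bandwidths estimates the overflow probability of a queue by Chernoff's bound at a single dominant time scale. The estimate has the right exponent in the limit of many sources, but it is not a guarantee. We determine the extra capacity that turns it into one for a standard model of long-range dependent traffic, in which sessions arrive as a Poisson process, send at constant rates of at most $r$, and have arbitrary durations with finite mean. If the estimate is at most $\varepsilon$, then so is the true overflow probability once the capacity is raised by $\mathcal{O}(r\log\log\frac{1}{\varepsilon})$. The constant is universal: it does not depend on the load, the buffer size, or the distribution of the sessions. We prove that this order is optimal. If the spare capacity is at least $4r\log\frac{1}{\varepsilon}$, a reserve of $5r$ suffices. In this regime we also obtain explicit bounds on the loss rate of finite buffers and on end-to-end delays in tandem networks.
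\end{abstract}

\section{Introduction}
\label{sec:intro}
How much capacity does a link need so that its backlog exceeds a given level with probability at most $\varepsilon$? Since the mid 90's the standard answer has been the inf-sup formula of the theory of effective bandwidths \cite{botvich95,simonian95,courcoubetis96,kelly96}. It applies Chernoff's bound to the arrivals in a window and selects the worst window length. An overflow can, however, be caused by a window of any length. The formula thus replaces the probability of a union by a bound on its largest term, a step that is justified by limit theorems only.

For traffic with independent increments Kingman's martingale argument shows that the union costs nothing \cite{kingman64}. Internet traffic, in contrast, exhibits long-range dependence (LRD) \cite{leland94}. The usual explanation is a superposition of sessions with heavy-tailed durations, of which fractional Brownian motion (fBm) is a scaling limit \cite{mikosch02}. For such traffic the stochastic network calculus obtains guarantees by summing over all window lengths. Rizk and Fidler \cite{rizk09} carried this out for fBm. In their example the rigorous backlog bound at $\varepsilon=10^{-9}$ is about 1.75 times the largest term approximation. This raises the question of how much a guarantee really has to cost, in particular for the session traffic that fBm only approximates.

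We answer this question for Poisson sessions with constant rates of at most $r$ and arbitrary durations with finite mean. Let $\gamma=\log\frac1\varepsilon$, and assume that a link meets the target $\varepsilon$ according to the inf-sup formula. We prove three statements.
\begin{itemize}
\item If the capacity exceeds the mean rate by at least $4r\gamma$, then adding $5r$ to it guarantees the target (Th.~\ref{thm:five}).
\item In all cases, adding $\kappa r\log(2+\gamma)$ guarantees the target, where $\kappa$ is a universal constant (Th.~\ref{thm:loglog}).
\item For every large $\gamma$ there is traffic that needs a reserve of order $r\log\gamma$ (Th.~\ref{thm:lower}).
\end{itemize}
In the worst case, the price of replacing the union by its largest term is therefore the capacity of $\Theta(\log\log\frac1\varepsilon)$ sessions. It does not grow with the size of the link or with the strength of the LRD.

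The proof of Th.~\ref{thm:five} uses neither a martingale nor a sum over time scales. Stationarity relates the queue to a queue that is fed by one additional session. This session can be paid for with buffer space or with capacity, which yields a recursion for the overflow probability in these two resources. We show that the inf-sup formula satisfies the opposite recursion up to an error of less than five sessions.

Sect.~\ref{sec:related} reviews related work. Sect.~\ref{sec:bound} derives the explicit backlog and loss bounds, and Sect.~\ref{sec:reserve} determines the optimal order of the reserve. Tandem systems are treated in Sect.~\ref{sec:e2e}, and Sect.~\ref{sec:conclusions} concludes.

\section{Related Work on the Largest Term}
\label{sec:related}
Let $A(\tau,t)$ be the arrivals in $[\tau,t)$ of a stationary flow with mean rate $\lambda$. We write $X(t)=A(-t,0)-\lambda t$ for the centered arrivals looking back from time zero, $v(t)$ for their variance, and
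\begin{equation*}
\Lambda(\theta,t)=\log\mathsf{E}\bigl[e^{\theta X(t)}\bigr].
\end{equation*}
The effective bandwidth of the flow is $\lambda+\Lambda(\theta,t)/(\theta t)$. At a lossless server with capacity $C$ the steady state backlog is
\begin{equation*}
B=\sup_{t\ge0}\{A(-t,0)-Ct\}.
\end{equation*}
For a backlog level $b>0$ and a spare capacity $c>0$ define
\begin{equation}
I_t(b,c)=\sup_{\theta\ge0}\{\theta(b+ct)-\Lambda(\theta,t)\},\qquad I(b,c)=\inf_{t>0}I_t(b,c).
\label{eq:I}
\end{equation}
The inf-sup formula is the approximation $\mathsf{P}[B>b]\approx e^{-I(b,c)}$ for $C=\lambda+c$.

If the number of sources, the buffer, and the capacity grow in proportion, the approximation is logarithmically exact under regularity conditions \cite{botvich95,simonian95,courcoubetis96}. Prefactors for discrete time are derived in \cite{likhanov99}, and heavy-tailed Poisson sessions are treated in \cite{duffield98}. A second line of work fixes the traffic and lets $b\to\infty$, where heavy-tailed sessions lead to power laws \cite{borst05}. These may become relevant only at very large buffer sizes \cite{addie03}. Neither limit gives a guarantee for a specific link.

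For fBm with $v(t)=\sigma^2t^{2H}$ the exponent (\ref{eq:I}) is that of Norros \cite{norros94},
\begin{equation}
I_H(b,c)=\frac{1}{2\sigma^2}\Bigl(\frac{c}{H}\Bigr)^{2H}\Bigl(\frac{b}{1-H}\Bigr)^{2-2H}.
\label{eq:norros}
\end{equation}
For more general Gaussian traffic the approximation is studied asymptotically and by simulation in \cite{choe98,addie02}. Non-asymptotic results for fBm follow from Slepian's inequality, see \cite{bisewski21} and the references there. That tool is specific to Gaussian processes.

Martingale bounds cover renewal and Markov additive arrivals \cite{kingman64,ciucu18}. They decay exponentially in $b$, which the backlog under heavy-tailed sessions does not. The network calculus instead builds sample path envelopes from Boole's inequality. It either assumes a limit on the time scale \cite{li07} or relaxes the envelope until the point-wise violation probabilities are summable \cite{ciucu06}. The second method is applied to fBm in \cite{rizk09} and to heavy-tailed self-similar traffic in \cite{liebeherr12}. The resulting prefactors depend on the traffic and on the relaxation. We are not aware of an earlier bound for LRD session traffic that has the exponent (\ref{eq:I}) and a correction that depends only on $r$ and $\varepsilon$.

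Our starting point combines a rate conservation argument \cite{miyazawa94} with size biasing. The iteration of a size bias identity is used to bound the tail of a single random variable in \cite{arratia15}. Here the iteration acts on sample paths and involves a choice at each step.

\section{Largest Term Bound for Session Traffic}
\label{sec:bound}
In this section we prove the explicit bound. Time is continuous, traffic is fluid, $x\wedge y=\min\{x,y\}$, and $[x]_+=\max\{0,x\}$.

\subsection{Traffic Model and Saddle Point}
A session sends at a constant rate $s\in(0,r]$ for a duration $d>0$. \emph{Session traffic} with peak rate $r$ is generated by a Poisson process of start times and marks $(s,d)$ with intensity $dt\otimes\pi$. Here $\pi$ is a non-zero finite measure under which $d$ is integrable. Rate and duration may be dependent. The model is also known as M/G/$\infty$ input. We denote by $R(t)$ the total rate at time $t$, so that $A(\tau,t)=\int_\tau^tR(u)\,du$.

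The rates $s$ and ages $a$ of the sessions that are active at time zero form a Poisson process with the finite intensity $G(ds,da)=\pi(ds\times(a,\infty))\,da$. In particular $\lambda=\int s\,dG$. Such a session contributes $s(a\wedge t)$ to $A(-t,0)$. Hence, Mecke's equation \cite[Th.~4.1]{last17} states for non-negative functionals $\varphi$ that
\begin{equation}
\mathsf{E}[R(0)\varphi(X)]=\int s\,\mathsf{E}\bigl[\varphi\bigl(X+s(a\wedge\cdot)\bigr)\bigr]\,dG.
\label{eq:mecke}
\end{equation}
By stationarity $\partial_t\mathsf{E}[e^{\theta A(0,t)}]=\theta\,\mathsf{E}[R(0)e^{\theta A(-t,0)}]$. Applying (\ref{eq:mecke}) and integrating over $t$ gives, for $\theta\ge 0$,
\begin{equation}
\Lambda(\theta,t)=M(\theta,\theta t),\qquad M(\theta,z)=\int\!\!\int_0^z s\bigl(e^{s(\theta a\wedge u)}-1\bigr)\,du\,dG.
\label{eq:M}
\end{equation}
The function $M$ is non-negative and continuous on $[0,\infty)^2$, and it vanishes on both axes. For $\theta,z>0$ it has the continuous derivatives
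\begin{equation}
M_z=\int s\bigl(e^{s(\theta a\wedge z)}-1\bigr)dG,\qquad M_\theta=\int s^2a\,e^{s\theta a}[z-\theta a]_+\,dG.
\label{eq:derivatives}
\end{equation}

The variable $X(t)$ is centered compound Poisson with jumps in $(0,rt]$. Since $(e^x-1-x)/x^2$ is increasing,
\begin{equation}
\Lambda(\theta,t)/\theta^2\ \text{ is non-decreasing in }\theta\in\mathbb{R}\text{ and tends to }v(t)/2\text{ as }\theta\to0.
\label{eq:skew}
\end{equation}
We note one consequence. Assume $I_t(b,c)\ge\gamma>0$ and let $\theta$ be the least positive solution of $\theta(b+ct)-\Lambda(\theta,t)=\gamma$. At this point $\partial_\theta\Lambda\le b+ct$, and (\ref{eq:skew}) gives $\Lambda\le\theta\,\partial_\theta\Lambda/2$. Therefore
\begin{equation}
\theta(b+ct)\le2\gamma\quad\text{and}\quad\Lambda(\theta,t)\le\gamma.
\label{eq:least}
\end{equation}

We first work with a version of (\ref{eq:I}) in which $\theta t$ is at most $z_0=1/(2r)$,
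\begin{equation}
J(b,c)=\inf_{t>0}\ \sup_{0\le\theta\le z_0/t}\{\theta(b+ct)-\Lambda(\theta,t)\}.
\label{eq:J}
\end{equation}
By (\ref{eq:least}) the restriction is harmless if there is enough spare capacity:
\begin{equation}
I(b,c)\ge\gamma\ \text{ and }\ c\ge4r\gamma\quad\Longrightarrow\quad J(b,c)\ge\gamma.
\label{eq:inactive}
\end{equation}
The purpose of the restriction is that (\ref{eq:J}) becomes a convex-concave problem in the variables $\theta$ and $z=\theta t$.

\begin{lem}[\textbf{Saddle Point}]
\label{lem:saddle}
Let $b,c>0$ and $\Psi(\theta,z)=\theta b+zc-M(\theta,z)$. On $[0,\infty)\times[0,z_0]$ the function $\Psi$ is convex in $\theta$, is concave in $z$, and has a saddle point. Its value is
\begin{equation}
J(b,c)=\sup_{0\le z\le z_0}\ \inf_{\theta\ge0}\Psi(\theta,z).
\label{eq:supinf}
\end{equation}
Moreover, for $0<\theta_1<\theta$ and $0<z\le z_0$,
\begin{equation}
\Psi_\theta(\theta,z)-\Psi_\theta(\theta_1,z)\ge\frac12\int s^2a^2\Bigl[\Bigl(\theta\wedge\frac za\Bigr)-\theta_1\Bigr]_+dG.
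\label{eq:curvature}
\end{equation}
\end{lem}
\begin{proof}
Concavity in $z$ is immediate from (\ref{eq:derivatives}). For $\theta<z/a$ the integrand of $M_\theta$ has the $\theta$-derivative
\begin{equation*}
-s^2a^2e^{s\theta a}\bigl(1-s(z-\theta a)\bigr)\le-s^2a^2/2,
\end{equation*}
and for $\theta\ge z/a$ the integrand is zero. This proves (\ref{eq:curvature}) and convexity in $\theta$.

Since $M$ is bounded for $z\le z_0$ and $b>0$, we have $\Psi(\theta,z)>\Psi(0,z)$ for all large $\theta$, uniformly in $z$. We can thus confine $\theta$ to a compact interval. A continuous convex-concave function on a compact rectangle has a saddle point $(\theta^*,z^*)$ \cite{sion58}. Its value $\Psi^*$ is the right hand side of (\ref{eq:supinf}).

Since (\ref{eq:J}) reads $J=\inf_t\sup_{z\le z_0}\Psi(z/t,z)$, we have $J\ge\Psi^*$. If $\theta^*=0$, then $\Psi^*=z_0c$, and $J\le z_0c$ follows from $M\ge0$ as $t\to\infty$. If $\theta^*>0$, then $z^*>0$ because $\Psi(\theta,0)=\theta b$, and $\Psi_\theta(\theta^*,z^*)=0$. Let $t=z^*/\theta^*$. The function $z\mapsto\Psi(z/t,z)$ is concave, since $\Lambda$ is convex in $\theta$. Its derivative at $z^*$ equals $\Psi_z(\theta^*,z^*)$. So $z^*$ maximizes it on $[0,z_0]$, and $J\le\Psi^*$.
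\end{proof}

We use (\ref{eq:supinf}) to define $J$ for all $b\ge0$ and $c\in\mathbb{R}$. It is non-decreasing in both arguments, and $0\le J(b,c)\le z_0[c]_+$. For $b,c>0$ it equals $\inf_\theta\sup_z\Psi$, so it is concave and hence continuous in $b>0$.

\subsection{The Cost of One Additional Session}
Consider a server with capacity $C$ and a finite buffer $K$, and let $Y(t)=A(-t,0)-Ct$. The explicit solution of the two-sided reflection problem \cite{cooper01,kruk07} gives the steady state backlog as
\begin{equation}
B^K=\sup_{t\ge0}\min\Bigl\{Y(t),\,K+\inf_{0\le u\le t}Y(u)\Bigr\}.
\label{eq:finite}
\end{equation}
It increases to $B$ as $K\to\infty$. For fixed $K$ we write $F(b,C)=\mathsf{P}[B^K>b]$, and
\begin{equation*}
\ell(C)=\mathsf{E}\bigl[[R(0)-C]_+\mathbf{1}\{B^K=K\}\bigr]
\end{equation*}
for the mean rate at which traffic is lost. Both are non-increasing in $C$.

\begin{lem}[\textbf{Balance Inequality}]
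\label{lem:balance}
Let $C>r$ and $0\le b<K$. For every measurable $p=p(s,a)\in[0,1]$,
\begin{equation*}
C\,F(b,C)+\ell(C)\le\int s\,F\bigl(b-(1-p)sa,\ C-ps\bigr)\,dG.
\end{equation*}
\end{lem}
\begin{proof}
The process $[B^K(t)-b]_+$ is bounded, stationary, and absolutely continuous. Almost everywhere its derivative is $(R(t)-C)\mathbf{1}\{B^K(t)>b\}$ minus the instantaneous loss rate. The derivative has mean zero, so
\begin{equation*}
C\,F(b,C)+\ell(C)=\mathsf{E}\bigl[R(0)\mathbf{1}\{B^K>b\}\bigr].
\end{equation*}
We apply (\ref{eq:mecke}) and use $s(a\wedge t)\le(1-p)sa+pst$. The functional (\ref{eq:finite}) is monotone in $Y$, and adding a constant to $Y$ adds the same constant to it. Hence, the backlog with the additional session is at most $(1-p)sa$ plus the backlog without it at capacity $C-ps$.
\end{proof}

The parameter $p$ is the share of the session that is charged to the capacity. The rest is charged to the buffer. The next lemma is the main step. It chooses $p$ so that $e^{-J}$ nearly satisfies the opposite inequality.

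\begin{lem}[\textbf{Splitting Rule}]
\label{lem:split}
Let $b>0$ and $J(b,c)>0$. There is a measurable $p(s,a)\in[0,1]$ such that $b'=b-(1-p)sa\ge0$ and, with $c'=c-ps$,
\begin{equation*}
\int s\,e^{J(b,c)-J(b',c')}\,dG\le\lambda+c+3\sqrt e\,r.
\end{equation*}
\end{lem}
\begin{proof}
Since $J(b,c)>0$ we have $c>0$, and a saddle point $(\theta^*,z)$ from Lem.~\ref{lem:saddle} has $z>0$. Therefore $\Psi_z(\theta^*,z)\ge0$, that is,
\begin{equation}
\int s\,e^{s(\theta^*a\wedge z)}\,dG\le\lambda+c.
\label{eq:firstorder}
\end{equation}
Let $f(\theta)=\Psi(\theta,z)-J(b,c)$. This function is convex and non-negative, with $f(\theta^*)=0$ and $f'\le b$. Using the same $z$ in (\ref{eq:supinf}) for $(b',c')$ gives
\begin{equation*}
J(b,c)-J(b',c')\le\delta:=\sup_{\theta\ge0}\{(1-p)sa\theta+psz-f(\theta)\}.
\end{equation*}

If $\theta^*a\ge z$ we choose $p=1$, so that $\delta=sz$. Otherwise we define $p$ by $(1-p)sa=sa\wedge f'(z/a)$, which lies in $[0,b]$. If $f'(z/a)<sa$, the supremum is then attained at $\theta=z/a$ and equals $sz-f(z/a)$. If $f'(z/a)\ge sa$, then $p=0$ and the supremum is attained in $[\theta^*,z/a]$. In all three cases
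\begin{equation*}
\delta=s(\theta^*a\wedge z)+\int_{\theta^*}^\infty\mathbf{1}\{\theta a<z\}\,[sa-f'(\theta)]_+\,d\theta\ \le\ sz\ \le\ \tfrac12.
\end{equation*}
Put $y=f'/r$, so that $[sa-f']_+\le s[a-y]_+$ for $\theta>\theta^*$. On $[0,\frac12]$ the exponential function has slope at most $\sqrt e$. In view of (\ref{eq:firstorder}) it remains to show that
\begin{equation}
\int s^2\int_{\theta^*}^\infty\mathbf{1}\{\theta a<z\}\,[a-y(\theta)]_+\,d\theta\,dG\le3r.
\label{eq:error}
\end{equation}

We may assume $G\{\theta^*a<z\}>0$. Letting $\theta_1\downarrow\theta^*$ in (\ref{eq:curvature}) and using $f'(\theta_1)\ge0$ yields
\begin{equation}
2r\,y(\theta)\ge\int s^2a^2\Bigl[\Bigl(\theta\wedge\frac za\Bigr)-\theta^*\Bigr]_+dG>0\qquad\text{for }\theta>\theta^*.
\label{eq:y}
\end{equation}
The continuous function $\theta y(\theta)$ thus tends to infinity as $\theta\to\infty$. It tends to zero as $\theta\downarrow\theta^*$, because either $\theta^*=0$ or $y(\theta^*)=0$. Choose $\theta_0>\theta^*$ with $y(\theta_0)=z/\theta_0=:a_0$. The integrand in (\ref{eq:error}) vanishes for $\theta\ge\theta_0$, since then $\theta a<z$ implies $a<a_0\le y(\theta)$.

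For $a\ge a_0$ we have $z/a\le\theta_0$, and the inner integral in (\ref{eq:error}) is at most
\begin{equation*}
a\Bigl[\frac za-\theta^*\Bigr]_+\le\frac{a^2}{a_0}\Bigl[\Bigl(\theta_0\wedge\frac za\Bigr)-\theta^*\Bigr]_+.
\end{equation*}
By (\ref{eq:y}) these sessions contribute at most $2r\,y(\theta_0)/a_0=2r$.

For $a<a_0$ let $m=\int_{a<a_0}s^2a^2\,dG$, which we may assume positive. By (\ref{eq:y}), $y(\theta)\ge m(\theta-\theta^*)/(2r)$ on $(\theta^*,\theta_0)$. The inner integral is therefore at most $ra^2/m$, and these sessions contribute at most $r$. This proves (\ref{eq:error}).
\end{proof}

\subsection{Performance Bounds}
\begin{thm}[\textbf{Backlog and Loss Bound}]
\label{thm:five}
Consider session traffic with mean rate $\lambda$ and peak rate $r$ at a server with capacity $C=\lambda+c+5r$, where $c>0$. For every $b>0$ the steady state backlog of the lossless server satisfies
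\begin{equation*}
\mathsf{P}[B>b]\le e^{-J(b,c)},
\end{equation*}
and with a buffer of size $b$ the loss rate satisfies
\begin{equation*}
\ell\le\frac{C-\lambda}{e^{J(b,c)}-1}.
\end{equation*}
If $I(b,c)\ge\gamma>0$ and $c\ge4r\gamma$, both bounds hold with $\gamma$ in place of $J(b,c)$.
\end{thm}
\begin{proof}
Denote the given parameters by $c_0$ and $C_0$. Fix a buffer size $K$, let $\eta=\ell(C_0)/(C_0-\lambda)$, and define
\begin{equation*}
\Phi(b,c)=\frac{F(b,\lambda+c+5r)+\eta}{1+\eta}\le1,\qquad0\le b<K,\quad-r\le c\le c_0.
\end{equation*}
For $0<c\le c_0$ we have $(c+5r)\eta\le\ell(C_0)\le\ell(\lambda+c+5r)$. Since $\lambda=\int s\,dG$, Lem.~\ref{lem:balance} implies
\begin{equation}
(\lambda+c+5r)\,\Phi(b,c)\le\int s\,\Phi(b',c')\,dG
\label{eq:recursion}
\end{equation}
for every splitting rule with $b'\ge0$.

Let $S$ be the supremum of $\Phi e^J$ over $0<b<K$ and $-r\le c\le c_0$. It is finite because $J\le z_0c_0$. The inequality $\Phi\le Se^{-J}$ extends to $b=0$, since $\Phi$ is right-continuous and $J$ is non-decreasing in $b$. At points with $J=0$ we have $\Phi e^J\le1$. At points with $b>0$ and $J>0$, (\ref{eq:recursion}) and Lem.~\ref{lem:split} give
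\begin{equation*}
\Phi e^J\le S\,\frac{\lambda+c+3\sqrt e\,r}{\lambda+c+5r}\le qS,\qquad q=\frac{\lambda+c_0+3\sqrt e\,r}{\lambda+c_0+5r}.
\end{equation*}
Since $3\sqrt e<5$ we have $q<1$. Thus $S\le\max\{1,qS\}$ implies $S\le1$.

As $F\le\Phi$, it follows that $\mathsf{P}[B^K>b]\le e^{-J(b,c_0)}$ for $b<K$. Letting $K\to\infty$ proves the backlog bound. We also have $\eta/(1+\eta)\le\Phi(b,c_0)\le e^{-J(b,c_0)}$, and $b\uparrow K$ proves the loss bound. The last claim is (\ref{eq:inactive}).
\end{proof}

Under first-come first-serve (fcfs) scheduling the delay exceeds $b/C$ with the same probability as the backlog exceeds $b$. As an example let $r=10$~Mb/s and $\varepsilon=10^{-9}$. A link that meets the target according to (\ref{eq:I}) and has at least 0.83~Gb/s of spare capacity is guaranteed to meet it after 50~Mb/s are added. This holds at every load and for every distribution of the durations with finite mean.

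\subsection{Dimensioning by the Variance}
Often only the variance of the traffic is measured, and the link is dimensioned as if the traffic were Gaussian. Th.~\ref{thm:five} gives a margin that makes this safe.

\begin{cor}[\textbf{Gaussian Dimensioning}]
\label{cor:gauss}
Consider session traffic with variance $v(t)$, and $b,c,\gamma>0$ with $c\ge4r\gamma$ and $b+ct\ge\sqrt{2\gamma v(t)}$ for all $t$. Then $J(b,c+r\gamma/3)\ge\gamma$. In particular $\mathsf{P}[B>b]\le e^{-\gamma}$ at capacity
\begin{equation*}
C=\lambda+c+(5+\gamma/3)\,r.
\end{equation*}
\end{cor}
\begin{proof}
The jumps of $X(t)$ are at most $rt$, so Bernstein's estimate $\Lambda(\theta,t)\le\theta^2v(t)/(2(1-\theta rt/3))$ holds for $0\le\theta rt<3$. Choose $1/\theta=(b+ct)/(2\gamma)+rt/3$. Then $\Lambda(\theta,t)\le\theta(b+ct)/2$, and hence $\theta(b+ct+r\gamma t/3)-\Lambda(\theta,t)\ge\gamma$. Now use (\ref{eq:inactive}) and Th.~\ref{thm:five}.
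\end{proof}

At $\varepsilon=10^{-9}$ the margin is below twelve sessions.

The fBm model of \cite{rizk09} is the limit $r\to0$, in which the margin vanishes. Let $H\in(\frac12,1)$. Take sessions of rate $1/k$ whose durations $d\ge1/k$ have the intensity $k^2\sigma^2H(2H-1)(2-2H)(3-2H)d^{2H-4}$. As $k\to\infty$ the variance increases to $\sigma^2t^{2H}$ and all higher cumulants tend to zero, so the finite-dimensional distributions converge to those of an fBm $Z$. Apply Cor.~\ref{cor:gauss} with $\gamma=I_H(b,c)$ from (\ref{eq:norros}). For every $c'>c$ and every finite set of times, the probability that $Z(t)>b+c't$ at one of these times is at most $e^{-\gamma}$. Exhausting a dense set and letting $c'\downarrow c$ gives $\mathsf{P}[B>b]\le e^{-I_H(b,c)}$ at $C=\lambda+c$. The factor 1.75 mentioned in Sect.~\ref{sec:intro} is thus not needed.

\section{The Optimal Capacity Reserve}
\label{sec:reserve}
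The exponent $J$ never exceeds $c/(2r)$, so Th.~\ref{thm:five} does not cover links whose spare capacity amounts to a few sessions. In this section we remove the restriction.

\subsection{A Universal Reserve}
\begin{thm}[\textbf{Effective Bandwidth Bound}]
\label{thm:loglog}
There is a universal constant $\kappa$ with the following property. Consider any session traffic with mean rate $\lambda$ and peak rate $r$, and any $b,c,\gamma>0$ with $I(b,c)\ge\gamma$. Then
\begin{equation*}
\mathsf{P}[B>b]\le e^{-\gamma}\qquad\text{at capacity}\qquad C=\lambda+c+\kappa r\log(2+\gamma).
\end{equation*}
\end{thm}
\begin{proof}
We show that either Th.~\ref{thm:five} applies, or the exponent grows quickly enough with the capacity to absorb a crude prefactor. Let $c_1=c+2\kappa_1r\log(2+\gamma)$, where $\kappa_1$ is chosen below. The function $I(b,\cdot)$ is finite and non-decreasing, and (\ref{eq:skew}) gives $I(b,xc)\ge x^2I(b,c)$ for $x\in(0,1]$. It is therefore continuous on $(0,\infty)$. Let $c^*$ minimize $I(b,u)-z_0u$ over $u\in[c,c_1]$.

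Assume first that $c^*=c$. Then $I(b,c_1)\ge\gamma_1:=\gamma+\kappa_1\log(2+\gamma)$. At capacity $\lambda+c_1$, Lem.~\ref{lem:crude} in the appendix yields
\begin{equation*}
\mathsf{P}[B>b]\le K_0(1+\gamma_1)^5e^{-\gamma_1}\le K_0(1+\kappa_1)^5(2+\gamma)^{5-\kappa_1}e^{-\gamma}.
\end{equation*}
This is at most $e^{-\gamma}$ if $\kappa_1$ is a large enough universal constant.

Now assume that $c^*>c$. The supremum in $I_t(b,c^*)$ is attained at a unique $\theta>0$ that depends continuously on $t$ and $c^*$. So $I_t$ is differentiable, and its derivatives are obtained at fixed $\theta$. It tends to infinity as $t\to0$, because $b>0$ and $\Lambda(\theta,t)\to0$. It also does so as $t\to\infty$, because $I_t\ge zc^*-M(z/t,z)\to zc^*$ for every $z$. Let $t^*$ be a minimizer, $\theta^*$ the corresponding maximizer, and $z^*=\theta^*t^*$. Then $(\theta^*,z^*)$ is a critical point of the function $\Psi$ that belongs to $(b,c^*)$. As $h\downarrow0$,
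\begin{equation*}
I(b,c^*-h)\le I_{t^*}(b,c^*-h)=I(b,c^*)-hz^*+o(h),
\end{equation*}
so the choice of $c^*$ forces $z^*\le z_0$. By Lem.~\ref{lem:saddle}, $\Psi(\cdot,z^*)$ is convex and hence minimal at $\theta^*$. Now (\ref{eq:supinf}) gives
\begin{equation*}
J(b,c^*)\ge\Psi(\theta^*,z^*)=I(b,c^*)\ge\gamma,
\end{equation*}
and Th.~\ref{thm:five} applies at capacity $\lambda+c^*+5r$.

In both cases $\kappa=2\kappa_1+5/\log2$ is sufficient.
\end{proof}

The exponent cannot be improved. If $\pi$, $b$, and $c$ are multiplied by $N$, then so is $I$, while the reserve is $\mathcal{O}(\log N)$. Cram\'er's theorem for the window $t^*$ gives a lower bound with the same exponent. Since $I$ is continuous in $c$, this also shows that the many sources asymptotic holds for session traffic with no condition on the durations other than a finite mean.

\subsection{A Matching Lower Bound}
For $\theta t\le z_0$ the curvature (\ref{eq:curvature}) keeps the dominant time scale well localized. Outside this range $I_t$ can have a degenerate minimum, so that many window lengths contribute to the overflow. We use this to show that the logarithm in Th.~\ref{thm:loglog} is necessary.

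\begin{thm}[\textbf{Necessary Reserve}]
\label{thm:lower}
There is $\kappa_0>0$ such that for every sufficiently large $\gamma$ there exist session traffic with peak rate $r=1$ and $b,c>0$ with $I(b,c)\ge\gamma$ and
\begin{equation*}
\mathsf{P}[B>b]>e^{-\gamma}\qquad\text{at capacity}\qquad C=\lambda+c+\kappa_0\log\gamma.
\end{equation*}
\end{thm}
\begin{proof}
We first allow Gaussian components and replace them by sessions at the end. For $N>0$ and $\beta\in(0,1]$ let
\begin{equation*}
X(t)=\sqrt{3N}\,W(t)+V(t),\qquad V(t)=\sqrt{\beta N}\,\xi t+X_1(t).
\end{equation*}
Here $W$ is a standard Brownian motion, $\xi$ is standard normal, and $X_1$ is the centered traffic of sessions with $s=d=1$ and arrival rate $N$. The three are independent. Write $N\Lambda(\theta,t)$ for the logarithmic moment generating function of $X(t)$. By (\ref{eq:M}), for $t\ge1$ and $z=\theta t$,
\begin{equation*}
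\Lambda(\theta,t)=z\,g(\theta)-\psi(\theta)+\frac{\beta z^2}{2},
\end{equation*}
where
\begin{equation*}
g(\theta)=\frac{3\theta}2+\int_0^1(e^{\theta a}-1)\,da,\qquad\psi(\theta)=\int_0^1\bigl(1+(\theta a-1)e^{\theta a}\bigr)da.
\end{equation*}
In the first two steps $I_t$, $I$, and $\Psi$ refer to this $\Lambda$, which does not depend on $N$.

\emph{Step 1: a degenerate minimum.} On $[0,\infty)$ we have $g'\ge2$, $g'\ge g''>0$, and $\psi''\ge0$. Define
\begin{equation*}
Q=g+\frac{(g')^2+\beta\psi''}{g''}.
\end{equation*}
At zero, $(g',g'',g''')=(2,\frac13,\frac14)$ and $(\psi'',\psi''')=(\frac13,\frac12)$. Hence $Q(0)=12+\beta$ and $Q'(0)=-3+3\beta/4<0$. Since $Q(\theta)\ge2\theta$, the minimum of $Q$ on $[0,\infty)$ is attained at some $\theta^*\in(0,7)$. Set
\begin{equation*}
c=Q(\theta^*),\qquad z^*=\frac{c-g(\theta^*)}{\beta}\ge\frac2\beta,\qquad t^*=\frac{z^*}{\theta^*},\qquad b=z^*g'(\theta^*)-\psi'(\theta^*).
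\end{equation*}
Solving $\Psi_z=0$ in the region $t>1$ and substituting the solution into $\Psi$ gives
\begin{equation*}
h(\theta)=\theta b+\psi(\theta)+\frac{(c-g(\theta))^2}{2\beta},\qquad h''=\frac{g''\,(Q-c)}{\beta}\ge0.
\end{equation*}
Thus $h$ is convex on $[0,\infty)$, and $h'(\theta^*)=h''(\theta^*)=0$.

As $\beta\to0$, both $\theta^*$ and $c$ stay bounded, $t^*$ and $b$ tend to infinity, and $h(\theta^*)=\mathcal{O}(b)$. For $t\le1$ we have $I_t\ge\theta b-\Lambda(\theta,1)$ for every $\theta\ge0$. We can therefore fix $\beta$ so small that $b>0$, $t^*>1$, and $I_t>h(\theta^*)$ for all $t\le1$. Taking $\theta=c/(\beta t)$ shows that $\liminf_{t\to\infty}I_t\ge c^2/(2\beta)=h(0)\ge h(\theta^*)$. A local minimum of $I_t$ with $t>1$ gives a critical point of $\Psi$, so its value is $h(\theta)$ for some $\theta$. Finally, $(\theta^*,z^*)$ is a critical point. Together these facts prove
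\begin{equation*}
I=I(b,c)=I_{t^*}=h(\theta^*)>0.
\end{equation*}

Near $t^*$ the maximizer $\theta_t$ and the value $I_t$ are smooth in $t$. The second derivative of $I_t$ is the Hessian determinant of $\Psi(\theta,\theta t)$ divided by its second derivative in $\theta$. At the critical point this determinant is a multiple of the Hessian determinant of $\Psi$, which is $-\beta h''(\theta^*)=0$. Hence
\begin{equation}
I_t=I+\mathcal{O}(|t-t^*|^3).
\label{eq:flat}
\end{equation}

\emph{Step 2: the overflow probability.} We use a sojourn time argument in the manner of \cite{berman92}. Let $N$ be large, and put
\begin{equation*}
m=\frac{\log N}{24z^*},\qquad L(t)=N(b+ct)+mt,\qquad\mathcal{T}=[t^*,t^*+N^{-1/3}].
\end{equation*}
Let $\mathcal{G}$ be the event that $V'\le N(c-\theta^*)$ almost everywhere on $\mathcal{T}$. The constants $k_i>0$ below do not depend on $N$ or $t\in\mathcal{T}$.

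For $t\in\mathcal{T}$ let $\mathsf{P}_t$ be the law tilted by $e^{\theta_tX(t)}$. Under $\mathsf{P}_t$ the three components remain independent, and $X(t)$ has mean $N(b+ct)$. The number of sessions that meet $\mathcal{T}$ is Poisson with mean $N(\int_0^1e^{\theta^*a}da+o(1))$. The variable $\sqrt{\beta N}\xi$ has mean $N(\beta z^*+o(1))$ and variance $\beta N$. Since
\begin{equation*}
\beta z^*+\int_0^1(e^{\theta^*a}-1)\,da=c-\frac{3\theta^*}2,
\end{equation*}
Chebyshev's inequality gives $\mathsf{P}_t[\mathcal{G}]\to1$ uniformly in $t$. Moreover, $V(t)$ has variance $\mathcal{O}(N)$, the Brownian term is Gaussian with variance $3Nt$, and $mt=o(\sqrt N)$. Conditioning on $V$ yields
\begin{equation*}
\mathsf{P}_t\bigl[\mathcal{G},\ X(t)-L(t)\in[1,2]\bigr]\ge k_1N^{-1/2}.
\end{equation*}
On this event $d\mathsf{P}/d\mathsf{P}_t\ge e^{-NI_t-\theta_t(mt+2)}$. Let $\Sigma$ be the time in $\mathcal{T}$ that $X-L$ spends in $[1,2]$. Integrating over $t$ and using (\ref{eq:flat}) and $\theta_tt\le2z^*$ gives
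\begin{equation*}
\mathsf{E}[\Sigma\,\mathbf{1}_{\mathcal{G}}]\ge k_2N^{-5/6}e^{-NI-2z^*m}.
\end{equation*}

Let $\tau$ be the first time in $\mathcal{T}$ at which $X-L\in[1,2]$. On $\mathcal{G}$, and as long as $\tau+u\in\mathcal{T}$,
\begin{equation*}
(X-L)(\tau+u)\le2+\sqrt{3N}\,\bigl(W(\tau+u)-W(\tau)\bigr)-\theta^*Nu.
\end{equation*}
Condition on $V$ and use the strong Markov property of $W$. By Brownian scaling the right hand side is positive for an expected time $k_3/N$. Hence $\mathsf{E}[\Sigma\,\mathbf{1}_{\mathcal{G}}]\le\mathsf{P}[\tau\text{ exists}]\,k_3/N$, and
\begin{equation}
\mathsf{P}[X(t)>L(t)\text{ for some }t]\ge k_4N^{1/12}e^{-NI}.
\label{eq:clump}
\end{equation}
Choose $N$ with $NI=\gamma+1$. For large $\gamma$ the right hand side of (\ref{eq:clump}) exceeds $e^{-\gamma}$, and $m\ge\kappa_0\log\gamma$ with $\kappa_0=1/(48z^*)$.

\emph{Step 3: removing the Gaussian components.} Keep $N$ fixed. Replace the Brownian term by centered traffic of sessions with $s=d=1/k$ and arrival rate $3Nk^4$. Replace the linear term by centered traffic of sessions with $s=1/k$, $d=k$, and arrival rate $\beta Nk$. The variances are at most $3Nt$ and $\beta Nt^2$, respectively, and converge to these values as $k\to\infty$. A single session contributes at most $t/k$, so the higher cumulants tend to zero and the finite-dimensional distributions converge. The event in (\ref{eq:clump}) is an increasing union of open events that involve finitely many times. Its probability therefore still exceeds $e^{-\gamma}$ for large $k$.

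The new logarithmic moment generating function is at most $e^{\theta t/k}N\Lambda(\theta,t)$. Property (\ref{eq:skew}) also holds for $N\Lambda$. For each $t$ we can thus use the $\theta$ from (\ref{eq:least}) for the parameters $Nb$, $Nc$, and $\gamma+1$. It shows that the new exponent at $(Nb,Nc)$ is at least
\begin{equation*}
(\gamma+1)\bigl(2-e^{2(\gamma+1)/(Nck)}\bigr).
\end{equation*}
This is at least $\gamma$ for large $k$, which proves the claim with level $Nb$ and spare capacity $Nc$.
\end{proof}

In particular, the inf-sup formula itself is not an upper bound for session traffic, and no fixed number of reserved sessions repairs it in general.

\section{End-to-End Performance Bounds}
\label{sec:e2e}
We return to the topology of \cite{rizk09}. A through flow $A_0$ traverses $n$ lossless work-conserving servers with capacities $C_1,\dots,C_n$, which are empty at time zero. Cross traffic $A_i$ enters and leaves at server $i$. Scheduling between flows is arbitrary, and the through flow is served fcfs. Its cumulative departures $D_i$ from server $i$, with $D_0(t)=A_0(0,t)$, obey the leftover service guarantee \cite{fidler06}
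\begin{equation}
D_i(t)\ge\inf_{\tau\in[0,t]}\bigl\{D_{i-1}(\tau)+[C_i(t-\tau)-A_i(\tau,t)]_+\bigr\}.
\label{eq:leftover}
\end{equation}
Composing these guarantees requires control of the cross traffic on all intervals. The loss bound of Th.~\ref{thm:five} provides it. As in \cite{ciucu06}, we set aside a slack rate for the composition. We use the maximal ergodic inequality \cite{krengel85}: for a non-negative stationary sequence or process with mean $\mu$, the supremum of the time averages from a fixed origin exceeds $x$ with probability at most $\mu/x$.

\begin{thm}[\textbf{End-to-end Backlog and Delay Bound}]
\label{thm:e2e}
Let $A_0,\dots,A_n$ be jointly stationary, and let each be session traffic with peak rate $r$, mean rate $\lambda_i$, and exponent $J_i$ from (\ref{eq:J}). The flows need not be independent. Choose $b_i>0$ and $\rho_i>\lambda_i+5r$ such that $\Delta=\min_{i\ge1}(C_i-\rho_i)-\rho_0>0$, and put
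\begin{equation*}
b=\sum_{i=0}^nb_i,\qquad\varepsilon=\frac1\Delta\sum_{i=0}^n\frac{\rho_i-\lambda_i}{e^{J_i(b_i,\,\rho_i-\lambda_i-5r)}-1}.
\end{equation*}
At any given time the end-to-end backlog of the through flow exceeds $b$ with probability at most $\varepsilon$, and its virtual delay exceeds $b/\rho_0$ with probability at most $\varepsilon$.
\end{thm}
\begin{proof}
Feed a copy of $A_i$ into a fictitious steady state queue with capacity $\rho_i$ and buffer $b_i$. Let $U_i(\tau,t)$ be its loss in $[\tau,t)$. Then
\begin{equation}
A_i(\tau,t)\le b_i+\rho_i(t-\tau)+U_i(\tau,t).
\label{eq:policer}
\end{equation}
Inserting this into (\ref{eq:leftover}) and iterating gives
\begin{equation*}
D_n(t)\ge\inf_{\tau\in[0,t]}\Bigl\{D_0(\tau)+\Bigl[(\rho_0+\Delta)(t-\tau)-\sum_{i=1}^n\bigl(b_i+U_i(\tau,t)\bigr)\Bigr]_+\Bigr\}.
\end{equation*}
Fix $t$. By Th.~\ref{thm:five} the total loss rate has mean at most $\Delta\varepsilon$. By the maximal ergodic inequality, with probability at least $1-\varepsilon$ we have $\sum_{i=0}^nU_i(\tau,t)\le\Delta(t-\tau)$ for all $\tau\le t$. On this event
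\begin{equation*}
D_0(t')-D_n(t)\le[b-\rho_0(t-t')]_+\qquad\text{for all }t'\in[0,t],
\end{equation*}
where we use (\ref{eq:policer}) with $i=0$ for $\tau\le t'$, and the monotonicity of $D_0$ for $\tau>t'$. The choices $t=t'$ and $t=t'+b/\rho_0$ give the two claims.
\end{proof}

As an example, assume that all flows have variance at most $\sigma^2t^{2H}$. Fix $c>0$ such that $\rho_i=\lambda_i+2c$ leaves $\Delta>0$, and let $\gamma=\log(1+2c(n+1)/(\Delta\varepsilon))$. If $2\le\gamma\le c/(4r)$, then $2c-5r\ge c+r\gamma/3$. By Cor.~\ref{cor:gauss} and Th.~\ref{thm:e2e},
\begin{equation*}
b=(n+1)(1-H)\Bigl(\frac Hc\Bigr)^{\frac H{1-H}}\bigl(2\sigma^2\gamma\bigr)^{\frac1{2-2H}}
\end{equation*}
is then a backlog bound with violation probability $\varepsilon$. The scaling $n(\log n)^{\frac1{2-2H}}$ found for fBm in \cite{rizk09} thus holds for the sessions themselves, with an explicit constant, on paths whose length may be exponential in $c/r$.

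\section{Conclusions}
\label{sec:conclusions}
For Poisson sessions with constant rates of at most $r$ and durations with finite mean, the inf-sup formula becomes a guarantee after a capacity reserve of order $r\log\log\frac1\varepsilon$, and no smaller order suffices in general. If the spare capacity is at least $4r\log\frac1\varepsilon$, five sessions are enough. The same argument then bounds loss rates and, through them, end-to-end delays.

We have not optimized the constant in Th.~\ref{thm:loglog}, and we do not know the smallest possible reserve in Th.~\ref{thm:five}. The proofs use both the Poisson arrivals and the constant rate of a session. Finite populations of on-off sources and sessions that adapt their rate are not covered.

\section*{Appendix}
\begin{lem}[\textbf{Polynomial Prefactor}]
\label{lem:crude}
There is a universal constant $K_0$ such that, for session traffic and $b,c,\gamma>0$ with $I(b,c)\ge\gamma$, the backlog at capacity $\lambda+c$ satisfies $\mathsf{P}[B>b]\le K_0(1+\gamma)^5e^{-\gamma}$.
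\end{lem}
\begin{proof}
We may assume $\gamma\ge19$. Let $m=\lceil\gamma\rceil$, $T=b/c$, and $L(t)=c(T+t)$. From (\ref{eq:skew}) and $I_t\ge\gamma$ we obtain, for $x\in(0,1]$,
\begin{equation}
v(t)\le\frac{L(t)^2}{2\gamma},\qquad\inf_{\theta\ge0}\mathsf{E}\bigl[e^{\theta(X(t)-xL(t))}\bigr]\le e^{-x^2\gamma}.
\label{eq:pointwise}
\end{equation}
By (\ref{eq:M}), $v(t)=2\int\!\int_0^ts^2(a\wedge u)\,du\,dG$ is convex, so $v(xt)\le xv(t)$. By (\ref{eq:skew}) the lower tail of $X(t)$ is sub-Gaussian with variance $v(t)$.

We first bound downward fluctuations. Let $u\ge1$, and split $[0,h]$ into $2^k$ equal intervals. The increment of $X$ over a given one is below $-(2^{1-k}v(h)(u^2+2k))^{1/2}$ with probability at most $e^{-u^2-2k}$. For dyadic $t/h$ the interval $[t,h]$ is a union of such intervals, at most one for each $k\ge0$. Since $X$ is continuous, $\sum_k(2^{1-k}(1+2k))^{1/2}<11$, and $\sum_k2^ke^{-2k}<2$, it follows that
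\begin{equation}
\mathsf{P}\Bigl[\sup_{t\in[0,h]}\{X(t)-X(h)\}>11u\sqrt{v(h)}\Bigr]\le2e^{-u^2}.
\label{eq:chaining}
\end{equation}

Next consider a grid $t_j=t_0+jh$ with $\frac12\le m^2h/(T+t_0)\le1$. Then
\begin{equation*}
v(h)\le\frac{v(T+t_0)}{m^2}\le\frac{2L(t_0)^2}{\gamma m^2}.
\end{equation*}
Apply (\ref{eq:chaining}) on $[t_{j-1},t_j]$ with $u=\sqrt\gamma\,L(t_j)/L(t_0)$, for which $u^2\ge\gamma+j/m^2$. Except on an event of probability at most $2m^2e^{-\gamma}$, we get $X(t)-X(t_j)\le16L(t_j)/m$ for all $j\ge1$ and $t\in[t_{j-1},t_j]$. For such $t$ we also have $L(t)\ge(1-m^{-2})L(t_j)$. Outside the exceptional event, $X(t)>L(t)$ thus implies
\begin{equation}
X(t_j)>(1-17/m)\,L(t_j).
\label{eq:grid}
\end{equation}

For $t\le m^3T$ we use $t_0=0$ and $h=T/m^2$. There are $m^5$ grid points, and by (\ref{eq:pointwise}) each satisfies (\ref{eq:grid}) with probability at most $e^{34-\gamma}$.

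For $t\ge m^3T$ we use $t_0=m^3T$ and $h=mT$. The grid points are integer multiples $ih$, and $L(ih)\ge i(1-1/m)L(h)$. So (\ref{eq:grid}) implies $X(ih)/i>(1-18/m)L(h)$ for some $i$. By Jensen's inequality, for $\theta>0$ the average of the first $i$ terms of the stationary sequence $e^{\theta(X(lh)-X((l-1)h))}$, $l\ge1$, then exceeds $e^{\theta(1-18/m)L(h)}$. By the maximal ergodic inequality and (\ref{eq:pointwise}) this has probability at most $e^{36-\gamma}$.

Altogether $\mathsf{P}[B>b]\le(4m^2+e^{34}m^5+e^{36})\,e^{-\gamma}$.
\end{proof}

\end{document}
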